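# Uniform Convergence of FAVOR via Domination by Product Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FAVOR mechanism of Choromanski et al. estimates an attention matrix with orthogonal random features. Its main guarantee is that the number of features needed for uniform accuracy does not depend on the sequence length. The difficulty in proving this is that orthogonal features are dependent. We give a short, self-contained proof based on one observation: the joint law of a quarter of the features in an orthogonal block is at most three times a product law. Hoeffding's bound then carries over with a change of constant, and a net finishes the argument. The proof needs neither negative dependence nor a Brascamp–Lieb inequality. It covers all the radial kernels of the original theorem and gives explicit constants.

## 1 Introduction and related work

Attention on $L$ tokens of dimension $d$ involves an $L\times L$ matrix. FAVOR [4] replaces it by a low-rank estimate built from $M$ random Fourier features [13], whose frequencies are orthogonal within blocks of size $d$ [15]. Theorem 1 of [4] states that $M$ of order $d/\delta^2$, times a logarithm independent of $L$, gives kernel error at most $\delta$ in every entry. For independent frequencies this follows from Hoeffding's inequality and a net [13, 14]. For orthogonal frequencies, treating each block as one bounded random variable loses a factor of $d$. The task is to recover that factor.

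The proof in [4] delegates this task to Theorem 3 of Lin et al. [11]. That result is reached by proving negative dependence of the absolute projections, deducing exponential moment bounds for monotone functions of them, splitting a general function into monotone parts, and taking a net. Two further points arise when it is applied to FAVOR. First, the $d/\delta^2$ rate in [11] assumes that the monotone parts are bounded, whereas the cosine has infinite total variation and admits no such splitting. Second, the features of [4] contain random phases, which that theorem does not cover.

Another route uses the Brascamp–Lieb inequality on the sphere, proved by heat flow by Carlen, Lieb and Loss [3]. Mahabadi, Silwal and Wagner [12] recently used a version of it to analyze Fastfood features at a fixed pair of points. The same step applies to orthogonal features, and it gives Lemma 3 below with the better constant $4$ in place of $24$. It leaves all the work on dependence inside the cited inequality.

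We show that a much cruder comparison is enough, and that it can be proved by dividing one explicit density by another. The contributions are:

- A proof of a Hoeffding inequality for arbitrary bounded functions of orthogonal projections, using only this density ratio and convexity (Sec. A.1, A.2).
- A complete proof of the FAVOR theorem, including the phases and an incomplete last block, with logarithmic dependence on the failure probability (Sec. 3, A.3).

The individual ingredients have precedents, and what is offered here is their combination. Lemma 1 is a coarse form of the sphere-to-Gaussian comparison of Diaconis and Freedman [6]. Lemma 2 is a case of Dragomir's inequality for Jensen gaps [7, 1]; see [2] for a related transfer of concentration to restricted measures. Splitting a dependent sum into classes and recombining them by convexity goes back to Hoeffding [8] and Janson [9]. The net argument is that of Rahimi and Recht [13], and the phase term was analyzed for independent features in [14].

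The proofs are in Appendix A. Appendix B justifies how we read the original statement.

## 2 Generalized Attention and its FAVOR estimator

### 2.1 Preliminaries - Generalized Attention

Write $|\cdot|$ for the Euclidean norm and $B(r)$ for the closed ball of radius $r$ about $0\in\mathbb R^d$. A radial basis function (RBF) kernel has the form

$$K(x,y)=\mathbb E_{\omega\sim\Omega}\cos\big(\omega^\top(x-y)\big),$$

where the spectral distribution $\Omega$ is a rotation-invariant probability measure. As in [4], set $\sigma=\mathbb E|\omega|^2$. We assume $0<\sigma<\infty$, which the original bound needs in order to be defined.

Let $x_i=d^{-1/4}\mathbf Q_i^\top$ and $y_j=d^{-1/4}\mathbf K_j^\top$ be the rescaled queries and keys, as in the proof in [4]. For $g,h:\mathbb R^d\to\mathbb R$, the attention matrix is

$$\mathbf A_{ij}=g(x_i)\,K(x_i,y_j)\,h(y_j).$$

### 2.2 Regular orthogonal random features (R-ORFs)

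Stack independent Haar-distributed $d\times d$ orthogonal matrices, and let $u_1,\dots,u_M$ be the first $M$ rows. Indices coming from the same matrix form a *block*. Draw lengths $\rho_m$ with the law of $|\omega|$ and phases $b_m$ uniform on $[0,2\pi]$, independently of each other and of the matrices. Each frequency $\omega_m=\rho_mu_m$ then has law $\Omega$. The FAVOR estimator is

$$\widehat K(x,y)=\frac2M\sum_{m=1}^M\cos(\omega_m^\top x+b_m)\cos(\omega_m^\top y+b_m),\qquad \widehat{\mathbf A}_{ij}=g(x_i)\,\widehat K(x_i,y_j)\,h(y_j).$$

Error is measured by the largest absolute entry, $\|\cdot\|_{\max}$. It is written $\|\cdot\|_1$ in [4] and $\|\cdot\|_\infty$ in the later version [5] (see Appendix B).

## 3 Theoretical convergence analysis

We prove the theorem of [4] in the following explicit form.

**Theorem 1 (Uniform convergence of FAVOR).** *Let all queries and keys have norm at most $R$. Put $l=Rd^{-1/4}$, and let $g^*,h^*\in(0,\infty)$ be the suprema of $|g|,|h|$ on $B(l)$. Given $\epsilon>0$ and $\eta\in(0,1)$, put $\delta=\epsilon/(g^*h^*)$ and suppose that*

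$$M\ \ge\ \frac{384}{\delta^2}\left[d\log\Big(1+\frac{64\sqrt\sigma\,l}{\eta\delta}\Big)+\log\frac8\eta\right].\tag{1}$$

*Then, with probability at least $1-\eta$,*

$$\sup_{x,y\in B(l)}|\widehat K(x,y)-K(x,y)|\le\delta .$$

*On this event, $\|\widehat{\mathbf A}-\mathbf A\|_{\max}\le\epsilon$ simultaneously for every $L$ and all such queries and keys.*

To recover the original form, let $T=4\sigma R/(\delta d^{1/4})$ and $\kappa=\max(1,\sigma^{-1/2})$. For $T\ge2$, the argument of the first logarithm in (1) is at most $17\kappa T/\eta$. The bracket is therefore at most $d\log(136\kappa T/\eta^2)$, and (1) holds whenever

$$M\ \ge\ C\,\frac d{\delta^2}\log\frac{4\sigma R}{\delta d^{1/4}},\qquad C=384\log_2\frac{272\,\kappa}{\eta^2}.\tag{2}$$

This is the bound of [4], for every RBF kernel and any constant success probability. When $\sigma\ge1$, the constant depends only on $\eta$. Appendix B shows that any bound of the form (2) needs $T$ bounded away from $1$, and needs a constant that grows as $\sigma\to0$. Bound (1) has no such restrictions.

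Softmax attention is the case $\Omega=\mathcal N(0,\mathbf I_d)$ and $g(x)=h(x)=e^{|x|^2/2}$. There $\sigma=d$, $\kappa=1$ and $T=4d^{3/4}R/\delta$.

## 4 Conclusion

Uniform convergence of FAVOR does not rely on orthogonal features being negatively dependent. It is enough that a fixed fraction of each block is dominated by a constant multiple of a product measure. This comparison does not involve the function being averaged, so the oscillation of the cosine causes no difficulty.

## 5 Broader impact

This work changes no algorithm, but it makes an existing guarantee easier to check and to teach. Like the original, the guarantee concerns the attention matrix before row normalization. For softmax attention $\delta=\epsilon e^{-l^2}$, so the bound on $M$ is moderate only when $l$ is.

# APPENDIX

## A Theoretical results

For a bounded random variable $Y$ under a probability measure $\mu$, write

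$$J_\mu(Y)=\log\mathbb E_\mu e^{Y}-\mathbb E_\mu Y .$$

We omit the subscript for the actual law of the features. The quantity $J$ is nonnegative by Jensen's inequality, convex in $Y$ by Hölder's inequality, and additive over independent summands.

We use three textbook facts.

- **Hoeffding's lemma [8].** If $|Y|\le1$, then $J_\mu(\lambda Y)\le\lambda^2/2$ for all real $\lambda$.
- **Nets.** The ball $B(a)$ has an $r$-net with at most $(1+2a/r)^d$ points.
- **Marginals of the sphere.** Let $\theta$ be uniform on $S^{d-1}$ and let $k<d$. Any $k$ coordinates of $\theta$ form a rotation-invariant vector whose squared norm has law $\mathrm{Beta}(\frac k2,\frac{d-k}2)$. Equivalently, their density on the unit ball of $\mathbb R^k$ is

$$p(x)=\frac{\Gamma(\beta+1)}{\pi^{k/2}\,\Gamma(\alpha+1)}\,(1-|x|^2)^{\alpha},\qquad \alpha=\frac{d-k-2}2,\quad\beta=\frac{d-2}2.\tag{3}$$

### A.1 Domination by a product measure

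**Lemma 1.** *Let $\theta$ be uniform on $S^{d-1}$ and let $1\le k\le\lceil d/4\rceil$. The joint law of any $k$ coordinates of $\theta$ is at most $3$ times a product probability measure.*

*Proof.* For $k=1$, take the law itself. For $k\ge2$ we have $d\ge4k-3$, which gives $0<\alpha<\beta\le3\alpha$ in (3). Compare $p$ with the Gaussian product density $q(x)=(\beta/\pi)^{k/2}e^{-\beta|x|^2}$. Define

$$\psi(t)=\frac{\Gamma(t+1)}{t^te^{-t}}=t\int_0^\infty(ve^{1-v})^t\,dv .$$

Since $ve^{1-v}\le1$, the ratio $\psi(t)/t$ is decreasing. For $|x|<1$ put $u=\beta(1-|x|^2)$. Because $k/2=\beta-\alpha$ and $u^\alpha e^{-u}$ is largest at $u=\alpha$,

$$\frac{p(x)}{q(x)}=\psi(\beta)\,\frac{u^\alpha e^{-u}}{\Gamma(\alpha+1)}\le\frac{\psi(\beta)}{\psi(\alpha)}\le\frac\beta\alpha\le3.\qquad\square$$

**Lemma 2.** *If probability measures satisfy $\mu\le3\nu$, then $J_\mu(Y)\le3J_\nu(Y)$ for every bounded $Y$.*

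*Proof.* Write $\nu=\frac13\mu+\frac23\mu'$, where $\mu'=(3\nu-\mu)/2$ is a probability measure. By concavity of the logarithm,

$$J_\nu(Y)\ge\tfrac13J_\mu(Y)+\tfrac23J_{\mu'}(Y)\ge\tfrac13J_\mu(Y).\qquad\square$$

Each side of Lemma 2 is centered at its own mean, so the change of measure introduces no bias.

### A.2 Hoeffding's inequality for R-ORFs

**Lemma 3.** *Fix $z\in\mathbb R^d$ and a measurable $f:\mathbb R^2\to[-1,1]$, and let $S=\sum_{m=1}^M f(\omega_m^\top z,b_m)$. Then for every $t>0$,*

$$\mathbb P\big(|S-\mathbb ES|\ge Mt\big)\le2e^{-Mt^2/24}.$$

*Proof.* Write $S=S_1+S_2+S_3+S_4$, where $S_c$ collects the $M_c$ terms with $m\equiv c\pmod4$. A given block contributes some number $k\le\lceil d/4\rceil$ of terms to $S_c$. Let $Y$ be their sum.

If $U$ is the Haar matrix of this block, then $Uz$ has the law of $|z|\theta$, with $\theta$ uniform on $S^{d-1}$. The $k$ terms therefore have the form $f(\rho_i|z|\theta_i,b_i)$. The pairs $(\rho_i,b_i)$ are independent of each other and of $\theta$. So by Lemma 1, the joint law of the $k$ triples $(\theta_i,\rho_i,b_i)$ is at most $3\nu$, for a law $\nu$ under which the triples are independent. Lemma 2 and Hoeffding's lemma give

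$$J(\lambda Y)\le3J_\nu(\lambda Y)\le\tfrac32k\lambda^2\qquad(\lambda\in\mathbb R).$$

The blocks are independent, so $J(\lambda S_c)\le\frac32M_c\lambda^2$. By convexity,

$$J(\lambda S)\le\frac14\sum_{c=1}^4J(4\lambda S_c)\le6M\lambda^2 .$$

Markov's inequality bounds each tail by $e^{-\lambda Mt+6M\lambda^2}$ for $\lambda>0$. Take $\lambda=t/12$. $\square$

### A.3 Proof of Theorem 1

For $s\in\{0,2\}$ define

$$F_s(z)=\frac1M\sum_{m=1}^M\Big[\cos(\omega_m^\top z+sb_m)-\mathbb E\cos(\omega_m^\top z+sb_m)\Big].$$

The expectation equals $K(z,0)$ for $s=0$ and vanishes for $s=2$. The product formula for cosines thus gives

$$\widehat K(x,y)-K(x,y)=F_0(x-y)+F_2(x+y).\tag{4}$$

Both $F_s$ are Lipschitz with constant $\Lambda=\frac1M\sum_m|\omega_m|+\mathbb E|\omega|$, and $\mathbb E\Lambda\le2\sqrt\sigma$. By Markov's inequality, $\Lambda\le4\sqrt\sigma/\eta$ except with probability at most $\eta/2$.

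Set $r=\eta\delta/(16\sqrt\sigma)$, and choose an $r$-net of $B(2l)$ with

$$N\le\Big(1+\frac{4l}r\Big)^d=\Big(1+\frac{64\sqrt\sigma\,l}{\eta\delta}\Big)^d$$

points. By Lemma 3, both $|F_s|$ are at most $\delta/4$ on the net, except with probability at most $4Ne^{-M\delta^2/384}$. By (1), this is at most $\eta/2$.

Outside the two exceptional events, $|F_s|\le\delta/4+\Lambda r\le\delta/2$ on all of $B(2l)$. Then (4) gives $|\widehat K-K|\le\delta$ on $B(l)\times B(l)$. Hence $|\widehat{\mathbf A}_{ij}-\mathbf A_{ij}|\le g^*h^*\delta=\epsilon$ for all $i,j$. $\square$

The sine–cosine estimator of [5] has kernel error $F_0(x-y)$, so the same proof also gives Theorem 4 of that paper.

## B Conventions in the original statement

Nothing in this appendix is used in the proof. The three examples show that the conventions of Sec. 2 and 3 are forced. In each, $g=h=1$ and $\delta=\epsilon=1/2$.

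**The norm.** Let all $L$ queries and keys be $0$. Every entry of $\widehat{\mathbf A}-\mathbf A$ then equals $\frac1M\sum_m\cos2b_m$, which is almost surely nonzero. Both the entrywise $\ell_1$ norm and the induced $1$-norm tend to infinity with $L$. No bound on $M$ independent of $L$ can hold for either.

**$T$ close to $1$.** Take $d=\sigma=1$ and let $R\downarrow1/8$, so that $T\downarrow1$. For any fixed constant, a condition of the form (2) eventually allows $M=1$. The error at the origin is then $|\cos2b_1|$, which exceeds $1/2$ with probability $2/3$. Any fixed threshold above $1$ can replace $T\ge2$, with a change in $C$.

**Small $\sigma$.** Take $d=1$, $\Omega=\mathcal N(0,\sigma)$ and $R=1/\sigma$, so that $T=8$ for every $\sigma$. Fix $M$ and write $\omega_m=\sqrt\sigma\,\xi_m$, with independent standard Gaussians $\xi_m$. Then

$$\widehat K(x,x)-K(x,x)=\frac1M\sum_{m=1}^M\cos(2\xi_mt+2b_m),\qquad t=\sqrt\sigma\,x\in[-\sigma^{-1/2},\sigma^{-1/2}].$$

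Almost surely the $\xi_m$ are linearly independent over $\mathbb Q$. By Kronecker's theorem [10], the line $t\mapsto(2\xi_mt)_m$ is then dense modulo $2\pi$, so the supremum of the right side over $t\in\mathbb R$ is $1$. As $\sigma\to0$, the error on a sufficiently fine finite grid of tokens therefore exceeds $1/2$ with probability tending to $1$. The constant in (2) thus cannot be uniform over small $\sigma$. The scale-invariant quantity is $\sqrt\sigma\,l$, which is the one appearing in (1).
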